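# Split Conformal Prediction on Networks: Sharp Coverage Guarantees without Exchangeability or Stationarity

Claude

*Autonomous unpublished manuscript*

## Abstract

With $n$ exchangeable calibration scores, split conformal prediction attains its nominal coverage up to an error of order $1/n$. Observations on a fixed network are in general neither exchangeable nor stationary, and concentration arguments then allow an error of order $n^{-1/2}$. We determine the order of the worst-case error in two standard models of network dependence. In the absence of marginal shift, it is $\Delta/n$ for dependency graphs of maximum degree $\Delta$. It is $1/((1-\gamma)n)$, with no logarithmic factor, for Markov random fields in which every site exerts total influence at most $\gamma<1$. The upper bounds extend to block conditions, to scores computed from neighborhoods, to weighted conformal prediction, and to conformal risk control. The direction of influence is essential: the usual form of Dobrushin's condition, which bounds the influence that each site receives, permits undercoverage of order $n^{-1/2}$.

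## 1 Introduction

### 1.1 Motivation

Predictors are often calibrated on units that interact. Users of a social platform adopt the opinions of their contacts, nearby sensors record related disturbances, and a graph neural network reads the same features when it classifies two adjacent nodes. The locations of the labeled units and of the test unit are usually dictated by the application, so they cannot be treated as a random split.

Split conformal prediction (Vovk et al., 2005; Lei et al., 2018) forms a prediction set by thresholding a nonconformity score at an order statistic of the calibration scores. Its guarantee rests on exchangeability. For time series, stationarity and mixing provide a substitute (Barber and Pananjady, 2025). An irregular network offers neither permutation symmetry nor shift symmetry.

Without symmetry, the standard approach is to show that the empirical distribution of the scores concentrates. This controls the fluctuations of the threshold, which are of order $n^{-1/2}$. Marginal coverage, however, averages over these fluctuations, and for independent data they cancel up to order $1/n$. This leaves open whether the cancellation survives on a network, and which measure of dependence governs it. We answer both questions for dependency graphs and for weakly dependent Markov random fields.

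### 1.2 Related Work

Concentration-based analyses (Chernozhukov et al., 2018; Oliveira et al., 2024) give coverage errors of order $n^{-1/2}$ at best. The closest work is that of Barber and Pananjady (2025). For a stationary $\beta$-mixing sequence and a fixed memoryless score, they bound the loss of coverage by $\min_\ell\{\ell/(n+1)+2\beta(\ell)\}$, which is of order $(\log n)/n$ under geometric mixing. Finite-sample guarantees on graphs have relied on exchangeable nodes, random splits, or equivariant neighborhood rules (Lunde et al., 2023; Huang et al., 2023; Zecchin and Simeone, 2026). To our knowledge, no bound of order $1/n$ was available for Markov random fields on arbitrary graphs. Appendix A discusses further work and the origin of the tools we use.

### 1.3 Contributions

- For dependency graphs, we bound the coverage error by $(4\Delta+2)/n$. When the calibration units share a marginal law, only their average degree and the degree of the test unit matter.
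- For Markov random fields with exerted influence at most $\gamma<1$, we bound the error by $120/((1-\gamma)n)$. This is our main result. It follows from a comparison inequality for conditional laws that is local in the test function.
- We show that both bounds are sharp up to constants at a fixed miscoverage level.
- We construct fields with arbitrarily small received influence on which the loss of coverage is of order $n^{-1/2}$.

## 2 Setting

We consider calibration units $1,\dots,n$ and a test unit $0$. Unit $i$ has an observation $O_i$ and a real score $S_i$, which is a fixed measurable function of $O_i$. All spaces are standard Borel. We study two models of dependence, and the calibration procedure does not need to know either of them.

**Assumption 1 (Dependency graph).** There is an undirected graph on $\{0,\dots,n\}$ such that each $O_j$ is independent of the collection $(O_i: i\ne j,\ i\text{ not adjacent to }j)$.

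We write $\Delta$ for the maximum degree, $d_0$ for the degree of the test unit, and $\bar d$ for the average degree of the calibration units.

In the second model, dependence may have unbounded range. Let $X=(X_v)_{v\in V}$ have law $\mu$ on $\Omega=\prod_{v\in V}\Omega_v$, where $V$ is a finite set of sites. Two configurations are *adjacent* if they differ at exactly one site. Fix a family of blocks $\Lambda\subseteq V$ of size at most $b$, with weights $w_\Lambda>0$ such that
$$\sum_{\Lambda\ni v}w_\Lambda=1\qquad\text{for every }v\in V.$$
Let $\mu_\Lambda(\cdot\mid x)$ be a version of the conditional law of $X_\Lambda$ given $X_{V\setminus\Lambda}=x_{V\setminus\Lambda}$, defined for all $x\in\Omega$. Let $\mathcal W$ denote the Wasserstein distance for the Hamming metric, that is, the smallest expected number of disagreeing coordinates over all couplings.

**Assumption 2 (Bounded exerted influence).** There is $\gamma\in[0,1)$ such that, for every site $v$ and all $x,x'$ that differ only at $v$,
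$$\sum_{\Lambda\not\ni v}w_\Lambda\,\mathcal W\big(\mu_\Lambda(\cdot\mid x),\mu_\Lambda(\cdot\mid x')\big)\le\gamma. \tag{1}$$

For single-site blocks, $b=1$ and $\mathcal W$ is the total variation distance. Let $a_{uv}$ be the supremum of the total variation distance between $\mu_{\{u\}}(\cdot\mid x)$ and $\mu_{\{u\}}(\cdot\mid x')$ over all $x,x'$ that differ only at $v$. Then (1) holds if $\max_v\sum_u a_{uv}\le\gamma$. The usual Dobrushin condition bounds the *received* influence $\max_u\sum_v a_{uv}$ instead. Weitz (2005) discusses both conditions and their block versions.

**Assumption 3 (Local observations).** There are integers $r,m\ge1$ such that each $O_i$ is a function of $X_{B_i}$ for a fixed set $B_i\subseteq V$ with $|B_i|\le r$, and each site belongs to at most $m$ of the sets $B_1,\dots,B_n$.

We summarize Assumptions 2 and 3 by the parameter
$$\kappa=\frac{b\,r\,m}{1-\gamma}.$$

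**Example:** Let the node labels follow an Ising model on an arbitrary graph, with couplings $J_{uv}$ and no external field. Given the labels, draw each node's features independently from a common class-conditional law, and let $X_v$ be the feature–label pair. Then $a_{uv}\le\tanh|J_{uv}|$, so Assumption 2 holds whenever $\gamma=\max_v\sum_u\tanh|J_{uv}|<1$. If the units are distinct nodes scored on their own data, then $\kappa=1/(1-\gamma)$. All nodes have the same marginal law by spin-flip symmetry, although the graph may have no symmetry at all. Appendix B gives further examples.

### 2.1 Problem Formulation

Fix $\alpha\in(0,1)$, set $k=\lceil(1-\alpha)(n+1)\rceil$, and assume $k\le n$. The split conformal set covers the test unit exactly when $S_0\le S_{(k)}$, where $S_{(k)}$ is the $k$-th smallest calibration score.

We analyze a more general threshold rule. Each unit carries a measure $M_i$ on $\mathbb R$ of mass at most one, determined by $O_i$. Let $\tau$ be a nondecreasing $1$-Lipschitz function on $[0,\infty)$ with $\tau(0)=0$. Define
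$$M=\sum_{i=1}^nM_i,\qquad T=\tau(M(\mathbb R)),\qquad \hat u=\inf\{u\in\mathbb R:M((-\infty,u])\ge T\}\in[-\infty,\infty].$$
The target level is $p^\star=\mathbb E[T]/n$, and the *calibration error* is
$$\mathrm{err}=\max\Big\{p^\star-\mathbb E\,M_0((-\infty,\hat u]),\ \ \mathbb E\,M_0((-\infty,\hat u))-p^\star\Big\}. \tag{2}$$
We measure marginal shift by
$$D_{\rm K}=\sup_{u\in\mathbb R}\Big|\mathbb E\,M_0((-\infty,u])-\tfrac1n\,\mathbb E\,M((-\infty,u])\Big|.$$
Three procedures are covered by this formulation.

*Split conformal prediction.* Take $M_i=\delta_{S_i}$ and $\tau(z)=\min\{z,k\}$. Then $\hat u=S_{(k)}$ and $p^\star=k/n$, so
$$\Pr[S_0\le S_{(k)}]\ge1-\alpha-\mathrm{err},\qquad \Pr[S_0<S_{(k)}]\le1-\alpha+\tfrac2n+\mathrm{err}. \tag{3}$$
Here $D_{\rm K}=0$ whenever the law of $S_0$ is the average of the laws of $S_1,\dots,S_n$.

*Weighted conformal prediction* (Tibshirani et al., 2019). Suppose that weights $W_i\in[0,W_{\max}]$, determined by $O_i$, satisfy $\frac1n\sum_{i=1}^n\mathbb E[W_i\mathbf 1\{S_i\le u\}]=\Pr[S_0\le u]$ for all $u$. Take $M_i=(W_i/W_{\max})\delta_{S_i}$ for $i\ge1$, $M_0=\delta_{S_0}/W_{\max}$, and $\tau(z)=(1-\alpha)z$. Then $D_{\rm K}=0$. The weighted conformal threshold is at least $\hat u$, so its coverage is at least $1-\alpha-W_{\max}\,\mathrm{err}$.

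*Conformal risk control* (Angelopoulos et al., 2024). Let the losses $L_i:\mathbb R\to[0,1]$ be nonincreasing and right-continuous, with limit zero at $+\infty$. Take $M_i((u,\infty))=L_i(u)$ and $\tau(z)=(z-n\alpha)_+$. Then $\hat u=\inf\{u:\sum_{i=1}^nL_i(u)\le n\alpha\}$. If $D_{\rm K}=0$, then $\mathbb E L_0(\hat u)\le\alpha+\mathrm{err}$, and the same bound holds for the conformal risk control threshold, which is at least $\hat u$.

## 3 Coverage under Network Dependence

Both results of this section compare each unit with a *decoupled* copy of itself, drawn independently of all the data. By construction, the threshold is exact on average over the calibration units. Up to $D_{\rm K}$, the decoupled test unit has the same mean measure as the average decoupled calibration unit. It therefore suffices to bound the effect of decoupling a single unit.

### 3.1 Dependency Graphs

**Theorem 1.** *Under Assumption 1,*
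$$\mathrm{err}\le\frac{4\Delta+2}{n}+D_{\rm K}.$$
*If in addition $\mathbb EM_1=\dots=\mathbb EM_n$, then*
$$\mathrm{err}\le\frac{2d_0+20(\bar d+1)}{n}+D_{\rm K}.$$

*Proof.* See Appendix C.

The first bound follows by deleting a unit's neighbors and charging their largest possible effect on its rank. The second bound shows that a few calibration units of very high degree do not degrade the rate.

### 3.2 Markov Random Fields

**Theorem 2.** *Under Assumptions 2 and 3,*
$$\mathrm{err}\le\frac{120\,\kappa}{n}+3D_{\rm K}.$$

*Proof.* See Appendix D.

In particular, in the absence of marginal shift, split conformal prediction has coverage at least $1-\alpha-120\kappa/n$. Using the order statistic of rank $\lceil(1-\alpha)n+120\kappa\rceil$, when this rank is at most $n$, restores coverage $1-\alpha$.

We now outline the argument. Conditioning on one unit changes $O(\kappa)$ other scores in expectation under a suitable coupling. These changes matter only when the rank of the unit is close to $k$, which is a rare event. The difficulty is that the number of changes may be unusually large on exactly that event. Truncating the number of changes would cost a logarithmic factor even with exponential tails.

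We instead bound the effect of conditioning by the expected local slope of the test function. Let $K_\Lambda$ be the Markov kernel that resamples block $\Lambda$ from $\mu_\Lambda(\cdot\mid x)$.

**Lemma 1 (Local comparison).** *Suppose that Assumption 2 holds, let $r\ge1$, and set $\delta=(1-\gamma)/(24br)$. Let $F$ and $G>0$ be bounded measurable functions on $\Omega$ such that*
$$G(x')\le e^{\delta}G(x),\qquad |F(x')-F(x)|\le G(x)\qquad\text{for all adjacent }x,x'. \tag{4}$$
*Let $B\subseteq V$ with $|B|\le r$, and let $\nu$ be a probability measure with $\nu K_\Lambda=\nu$ for every block $\Lambda$ disjoint from $B$. Then*
$$|\nu(F)-\mu(F)|\le\frac73\cdot\frac{br}{1-\gamma}\,\mu(G).$$

*Proof.* See Appendices D.1 and D.2.

Conditional laws given $X_B$ have the required invariance. We apply the lemma with $F$ equal to the coverage indicator smoothed over about $\kappa$ ranks, and with $G$ proportional to its slope. A second application, with the slope itself in place of $F$, compares the mean slope at decoupled units with the mean slope at the calibration units. The latter is at most $1/n$, because the calibration ranks are evenly spaced in every realization. No density, variance lower bound, or limit theorem is needed.

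## 4 Tightness

This section concerns split conformal prediction. In all three results, the scores are uniform on $[0,1]$ and almost surely distinct, so $D_{\rm K}=0$.

### 4.1 Dependence on Degree and Influence

**Proposition 1.** *For every integer $1\le\Delta\le k$, there are scores satisfying Assumption 1 with maximum degree $\Delta$ such that*
$$\Pr[S_0\le S_{(k)}]\le1-\alpha-\frac{\alpha\Delta-2}{n+1}.$$

**Proposition 2.** *Let $\alpha\le1/4$. For every integer $1\le K\le n/4$, there are scores satisfying Assumptions 2 and 3 with $b=r=m=1$ and $1/(1-\gamma)=1+K/2$ such that*
$$\Pr[S_0\le S_{(k)}]\le1-\alpha-\frac{\alpha K/3-16}{n}.$$

*Proof.* See Appendices E.1 and E.2.

Thus, for fixed $\alpha\le1/4$, the worst-case loss of coverage is of order $\Delta/n$ in the first model and of order $1/((1-\gamma)n)$ in the single-site version of the second. This holds whenever $\Delta$, respectively $1/(1-\gamma)$, lies between a constant depending on $\alpha$ and a constant multiple of $n$.

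### 4.2 Received Influence

Learning bounds for networked data commonly assume small received influence (Dagan et al., 2019). That condition does not give the conclusion of Theorem 2.

**Theorem 3.** *For all $\alpha,\gamma\in(0,1)$, there is $c>0$ such that the following holds for all sufficiently large $n$. There is a field $X=(S_0,\dots,S_n)$ whose influence matrix satisfies*
$$\max_u\sum_va_{uv}\le\gamma\qquad\text{and}\qquad\|(a_{uv})\|_{2\to2}\le\gamma,$$
*whose calibration scores are i.i.d., and for which*
$$\Pr[S_0\le S_{(k)}]\le1-\alpha-\frac{c}{\sqrt n}.$$

*Proof.* See Appendix E.3.

In this construction, the test score reacts to the calibration data only within a window of width $2n^{-1/2}$ around the population quantile. It therefore receives little influence. When it falls in that window, however, it is informative about the sample quantile.

## 5 Conclusion

We have shown that the $1/n$ accuracy of split conformal prediction does not require any symmetry of the joint law. In the absence of marginal shift, it holds on every sparse dependency graph and on every Markov random field with bounded exerted influence. The dependence on the degree and on $1-\gamma$ is optimal, and a bound on received influence is not a substitute.

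We have not optimized the numerical constants, and we do not claim that the dependence on $b$ and $r$ is sharp. The example in Theorem 3 uses a test unit that belongs to the field. We have not determined the rate under bounded received influence when the test unit is independent of the calibration data.

## Appendix A. Related Work

**Conformal prediction under dependence.** The concentration approach can be combined with inequalities for dependency graphs (Janson, 2004) or Gibbs fields (Külske, 2003). Up to logarithms, this gives the square roots of the rates obtained here. Barber et al. (2023) bound the loss of coverage by total variation distances between the score vector and its swapped versions. These distances need not be small on a sparse network, since a swap changes which scores are dependent. Zhai et al. (2026) study time series through functional dependence measures. Sen and Saha (2026) obtain exact spatial coverage by whitening residuals, assuming a correct covariance model and an elliptical law.

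**Deleting dependent units.** Removing a neighborhood to obtain independence is the basic device of Stein's method under local dependence (Chen and Shao, 2004). In conformal prediction, Barber and Pananjady (2025) delete a window of a time series. Zecchin and Simeone (2026) bound an ideal $p$-value by charging the worst-case contribution of the calibration units affected by an intervention. The first bound in Theorem 1 uses the same kind of accounting, applied at every unit.

**Comparison of random fields.** Condition (1) is the path coupling condition of Bubley and Dyer (1997) for block updates. Comparing two measures through contracting dynamics follows Bresler and Nagaraj (2019) and Reinert and Ross (2019). Functions with Lipschitz logarithm have been studied under multiplicative influence conditions (Ghosh and Kleinberg, 2017) and under a sectional curvature condition (Caputo et al., 2024). Lemma 1 propagates a function together with a pointwise envelope of its increments, using only (1).

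## Appendix B. Examples of Fields and Local Observations

1. **Neighborhood-based scores.** Suppose that the units are distinct nodes and that each score reads a ball of fixed radius around its node, as in a message-passing network. Assumption 3 holds with $r$ and $m$ equal to the largest size of such a ball.

2. **Strong spatial mixing.** Consider a finite-spin model with strictly positive nearest-neighbor interaction weights on a large $d$-dimensional torus. Suppose that changing one boundary spin $v$ of a cube changes the conditional law of any subset $A$ of the cube by at most $C|A|e^{-\mathrm{dist}(v,A)/\ell}$ in total variation. Following Dyer et al. (2004), take as blocks all cubes of side $L$, with weights $L^{-d}$. Coupling optimally the spins at distance more than $2d\ell\log L$ from $v$ gives $\mathcal W=O(\log^dL)$. At most $2dL^{d-1}$ cubes have $v$ on their outer boundary. Hence the left side of (1) is $O(L^{-1}\log^dL)$, and Assumption 2 holds for a constant $L$ that does not depend on the size of the torus. The calibration sites may form an arbitrary subset.

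## Appendix C. Proof of the Guarantee for Dependency Graphs

We first collect facts that are used for both theorems.

### C.1 Reduction to atomless measures

For $\varepsilon>0$, let $M_i^\varepsilon$ be the convolution of $M_i$ with the uniform law on $[0,\varepsilon]$. This operation preserves all assumptions, leaves $T$ unchanged, and does not increase $D_{\rm K}$. We have
$$M_i((-\infty,u-\varepsilon])\le M_i^\varepsilon((-\infty,u])\le M_i((-\infty,u]).$$
The new threshold therefore satisfies $\hat u\le\hat u^\varepsilon\le\hat u+\varepsilon$, and
$$M_0((-\infty,\hat u-\varepsilon])\le M_0^\varepsilon((-\infty,\hat u^\varepsilon))\le M_0((-\infty,\hat u+\varepsilon]).$$
By bounded convergence as $\varepsilon\downarrow0$, any bound on $|\mathbb EM_0^\varepsilon((-\infty,\hat u^\varepsilon))-p^\star|$ that is uniform in $\varepsilon$ also bounds (2). In Appendices C and D we may thus assume that all $M_i$ are atomless.

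### C.2 Actual and decoupled ranks

Define the centered rank of $u$ by
$$Z(u)=M((-\infty,u])-T.$$
It is continuous and nondecreasing, and $\{u:Z(u)<0\}=(-\infty,\hat u)$. Deleting $s$ calibration units lowers each of $M((-\infty,u])$ and $\tau(M(\mathbb R))$ by an amount in $[0,s]$. Hence
$$\text{deleting $s$ calibration units changes $Z(u)$ by at most $s$.} \tag{5}$$

For a bounded measurable $\varphi$ and $j=0,\dots,n$, define
$$A_j(\varphi)=\mathbb E\int\varphi(Z(u))\,M_j(du),\qquad A_j^*(\varphi)=\int\mathbb E[\varphi(Z(u))]\,(\mathbb EM_j)(du).$$
Let $\bar A$ and $\bar A^*$ be the averages of these functionals over $j=1,\dots,n$. Write $\chi_z=\mathbf 1_{(-\infty,z)}$.

Since $M$ is atomless, its image under $Z$ is Lebesgue measure on $[-T,M(\mathbb R)-T]$. This interval contains zero, and
$$\bar A(\varphi)=\frac1n\,\mathbb E\int_{-T}^{M(\mathbb R)-T}\varphi(z)\,dz. \tag{6}$$
In particular, $\bar A(\chi_0)=p^\star$, and
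$$\mathrm{err}=|A_0(\chi_0)-\bar A(\chi_0)|. \tag{7}$$
Finally, $\{u:Z(u)<z\}$ is a half-line, possibly empty or all of $\mathbb R$, in every realization. Therefore
$$|A_0^*(\chi_z)-\bar A^*(\chi_z)|\le D_{\rm K}\qquad\text{for all }z. \tag{8}$$

### C.3 Proof of Theorem 1

Let $n_j$ be the number of calibration units equal or adjacent to $j$, and let $Z^{(j)}$ be computed after deleting them. Then $M_j$ is independent of $Z^{(j)}$, and $|Z-Z^{(j)}|\le n_j$ by (5). It follows that
$$A_j(\chi_z)\le\int\Pr[Z^{(j)}(u)<z+n_j]\,(\mathbb EM_j)(du)\le A_j^*(\chi_{z+2n_j}).$$
The reverse comparison is analogous, so
$$A_j^*(\chi_{z-2n_j})\le A_j(\chi_z)\le A_j^*(\chi_{z+2n_j}). \tag{9}$$

Put $I(z)=\bar A(\chi_z)$, $H(z)=\bar A^*(\chi_z)$, and $E=\sup_z|H(z)-I(z)|\le1$. Both functions are nondecreasing, and $I$ is $(1/n)$-Lipschitz by (6). Applying (7), (8), and (9) with $j=0$ gives
$$\mathrm{err}\le E+\frac{2d_0}{n}+D_{\rm K}. \tag{10}$$
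Averaging (9) over $j\ge1$, with $n_j\le\Delta+1$, gives
$$I(z-2\Delta-2)\le H(z)\le I(z+2\Delta+2).$$
Thus $E\le(2\Delta+2)/n$, which proves the first claim.

For the second claim, we have $A_j^*=\bar A^*$ for all $j\ge1$. Let $J$ be uniform on $\{1,\dots,n\}$, and put $Y=2n_J$ and $y=\mathbb EY\le2(\bar d+1)$. Then (9) yields
$$\mathbb E\,H(z-Y)\le I(z)\le\mathbb E\,H(z+Y).$$
Let $\pi=\Pr[Y>4y]\le1/4$. On $\{Y\le4y\}$, we have $H(z+4y-Y)\ge H(z)$. On the complement, we have $H(z+4y-Y)\ge I(z)-Y/n-E$. Hence
$$I(z)+\frac{4y}n\ge I(z+4y)\ge(1-\pi)H(z)+\pi I(z)-\frac yn-\pi E.$$
In the same way,
$$I(z)-\frac{4y}n\le I(z-4y)\le(1-\pi)H(z)+\pi I(z)+\frac yn+\pi E.$$
Together these inequalities give $(1-\pi)E\le5y/n+\pi E$. Therefore $E\le10y/n\le20(\bar d+1)/n$, and (10) completes the proof. ∎

## Appendix D. Proof of the Guarantee for Markov Random Fields

We first show that block updates contract the two conditions in (4). We then prove Lemma 1 and apply it to the centered rank. Throughout, set
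$$\omega=\sum_\Lambda w_\Lambda\ge1,\qquad P=\frac1\omega\sum_\Lambda w_\Lambda K_\Lambda,\qquad\rho=\frac{1-\gamma}2,\qquad\theta=1-\frac\rho\omega,\qquad\eta=b\delta.$$
The kernel $P$ preserves $\mu$. Since $\eta\le(1-\gamma)/24$,
$$\gamma e^{4\eta}-e^{-4\eta}\le\gamma(1+8\eta)-(1-4\eta)\le-\rho. \tag{11}$$

### D.1 Propagation of the envelope

**Lemma 2.** *Under the hypotheses of Lemma 1, let $F_t=P^tF$ and $G_t=P^tG$. For every integer $t\ge0$ and all adjacent $x,x'$,*
$$G_t(x')\le e^{\delta\theta^t}G_t(x),\qquad|F_t(x')-F_t(x)|\le\theta^tG_t(x).$$

*Proof.* The case $t=0$ is (4). Assume the claim for $t$, and write $\delta_t=\delta\theta^t$. If $y$ and $y'$ differ at $d$ sites, changing one site at a time gives
$$G_t(y')\le e^{\delta_td}G_t(y),\qquad|F_t(y')-F_t(y)|\le\theta^t\,d\,e^{\delta_t(d-1)}G_t(y). \tag{12}$$

Let $x,x'$ differ only at $v$. Couple $Y\sim P(x,\cdot)$ and $Y'\sim P(x',\cdot)$ by choosing the same block $\Lambda$. If $v\in\Lambda$, the two conditional laws coincide, and we take $Y=Y'$. Otherwise we use a coupling that attains $\mathcal W$. Let $D$ be the Hamming distance between $Y$ and $Y'$. By (1),
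$$\Pr[D=0]=\frac1\omega,\qquad\mathbb E(D-1)_+\le\frac\gamma\omega,\qquad(D-1)_+\le b. \tag{13}$$

Define a tilted expectation by
$$\tilde{\mathbb E}[\,\cdot\,]=\frac{\mathbb E[\,\cdot\;G_t(Y)]}{G_{t+1}(x)}.$$
The configuration $Y$ differs from $x$ in at most $b$ sites. Both $G_t(Y)$ and its mean $G_{t+1}(x)$ therefore lie in $[e^{-\eta}G_t(x),e^\eta G_t(x)]$. The density of the tilt thus lies in $[e^{-2\eta},e^{2\eta}]$.

For $0\le s\le b$, we have $e^{\delta_ts}-1\le\delta_ts\,e^\eta$. We also have $e^{-\delta_t}-1\le-\delta_te^{-\eta}$. Using (12), (13), and (11),
$$\frac{G_{t+1}(x')}{G_{t+1}(x)}\le e^{\delta_t}\,\tilde{\mathbb E}\,e^{\delta_t(D-1)}\le e^{\delta_t}\Big(1+\frac{\delta_t}\omega\big(\gamma e^{3\eta}-e^{-3\eta}\big)\Big)\le e^{\delta_t}\Big(1-\frac{\delta_t\rho}{\omega}\Big)\le e^{\delta_t\theta}.$$

Next, the quantity $De^{\delta_t(D-1)}-1$ equals $-1$ when $D=0$. When $D=1+s$ with $0\le s\le b$, it equals
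$$se^{\delta_ts}+(e^{\delta_ts}-1)\le s(1+\delta_t)e^\eta\le se^{2\eta}.$$
Consequently,
$$\frac{|F_{t+1}(x')-F_{t+1}(x)|}{G_{t+1}(x)}\le\theta^t\,\tilde{\mathbb E}\big[De^{\delta_t(D-1)}\big]\le\theta^t\Big(1+\frac{\gamma e^{4\eta}-e^{-2\eta}}\omega\Big)\le\theta^{t+1}.$$
This completes the induction. ∎

### D.2 Proof of Lemma 1

By Lemma 2 and the finiteness of $V$, the oscillations of $F_t$ and $G_t$ over $\Omega$ tend to zero. Since $P$ preserves $\mu$, we have $F_t\to\mu(F)$ and $G_t\to\mu(G)$ uniformly.

For any bounded measurable $f$, the invariance of $\nu$ gives
$$\nu(Pf)-\nu(f)=\frac1\omega\sum_{\Lambda:\,\Lambda\cap B\ne\emptyset}w_\Lambda\,\nu(K_\Lambda f-f). \tag{14}$$
The weights in this sum total at most $|B|\le r$.

By (12), $K_\Lambda G_t\ge e^{-b\delta_t}G_t\ge(1-b\delta_t)G_t$. Hence (14) gives
$$\nu(G_{t+1})\ge(1-c_t)\,\nu(G_t),\qquad c_t=\frac{rb\delta\theta^t}{\omega},\qquad\sum_{t\ge0}c_t=\frac{rb\delta}\rho=\frac1{12}.$$
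Iterating from time $t$ and passing to the limit yields $\mu(G)\ge\frac{11}{12}\nu(G_t)$ for every $t$.

Again by (12), $|K_\Lambda F_t-F_t|\le\theta^tbe^\eta G_t$. Summing (14) with $f=F_t$ over $t\ge0$, we obtain
$$|\mu(F)-\nu(F)|\le\sum_{t\ge0}\frac{rbe^\eta\theta^t}\omega\,\nu(G_t)\le\frac{12}{11}\,e^{1/24}\,\frac{2rb}{1-\gamma}\,\mu(G)\le\frac73\cdot\frac{br}{1-\gamma}\,\mu(G).\qquad∎$$

### D.3 Proof of Theorem 2

Write $Z_x(u)$ for the centered rank at configuration $x$. Adjacent configurations give the same measures to all but at most $m$ calibration units. By (5), they satisfy $|Z_x(u)-Z_{x'}(u)|\le2m$.

Set $h=48\kappa$, so that $2m/h=\delta$, and define
$$g(z)=\frac1{2h}e^{-|z|/h},\qquad\psi(z)=\int_z^\infty g(s)\,ds.$$
Then $\int g=1$ and $|\psi-\chi_0|=hg$. Moreover, whenever $|z-z'|\le2m$,
$$g(z')\le e^\delta g(z),\qquad|\psi(z')-\psi(z)|\le2me^\delta g(z),\qquad|hg(z')-hg(z)|\le2me^\delta g(z).$$
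For every $u$, condition (4) therefore holds with $G(x)=2me^\delta g(Z_x(u))$, both for $F(x)=\psi(Z_x(u))$ and for $F(x)=hg(Z_x(u))$.

**Decoupling one unit.** Fix $j\in\{0,\dots,n\}$, and let $\nu_y$ be a regular conditional law of $X$ given $X_{B_j}=y$. If $\Lambda\cap B_j=\emptyset$, the tower property gives $\nu_y(K_\Lambda f)=\nu_y(f)$ for almost every $y$. Taking $f$ in a countable determining class shows that, outside a single null set of $y$, we have $\nu_yK_\Lambda=\nu_y$ for all such blocks. For these $y$, Lemma 1 applies simultaneously for all $u$.

Since $M_j$ is a function of $X_{B_j}$,
$$A_j(\varphi)-A_j^*(\varphi)=\mathbb E\int\Big[\nu_{X_{B_j}}\big(\varphi(Z_\cdot(u))\big)-\mu\big(\varphi(Z_\cdot(u))\big)\Big]\,M_j(du).$$
Using $\frac73\cdot2e^{1/24}<5$, we conclude that
$$|A_j(\psi)-A_j^*(\psi)|\le5\kappa\,A_j^*(g),\qquad|A_j(g)-A_j^*(g)|\le\frac5{48}\,A_j^*(g). \tag{15}$$

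**Bounding the mean slope.** By (6), $\bar A(g)\le1/n$. Averaging the second inequality in (15) over $j\ge1$ then gives
$$\bar A^*(g)\le\frac{48}{43n}. \tag{16}$$
The superlevel sets of $u\mapsto g(Z(u))$ are intervals, and the measures $\mathbb EM_0$ and $\mathbb EM/n$ differ by at most $2D_{\rm K}$ on any interval. Since $\max g=1/(2h)$,
$$A_0^*(g)\le\bar A^*(g)+\frac{D_{\rm K}}h. \tag{17}$$
Also, $\psi=\int\chi_z\,g(z)\,dz$, so (8) gives $|A_0^*(\psi)-\bar A^*(\psi)|\le D_{\rm K}$.

**Conclusion.** We pass from $A_0(\chi_0)$ to $\bar A(\chi_0)$ through $A_0(\psi)$, $A_0^*(\psi)$, $\bar A^*(\psi)$, and $\bar A(\psi)$. By (7) and (15)–(17),
$$\begin{aligned}
\mathrm{err}&\le hA_0(g)+5\kappa A_0^*(g)+D_{\rm K}+5\kappa\bar A^*(g)+h\bar A(g)\\
&\le58\kappa A_0^*(g)+5\kappa\bar A^*(g)+\frac{48\kappa}n+D_{\rm K}\\
&\le\Big(\frac{63\cdot48}{43}+48\Big)\frac\kappa n+\Big(1+\frac{58}{48}\Big)D_{\rm K}\le\frac{120\kappa}n+3D_{\rm K}.\qquad∎
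\end{aligned}$$

## Appendix E. Proofs of the Tightness Results

### E.1 Proof of Proposition 1

Let $S_0,S_{\Delta+1},\dots,S_n$ be i.i.d. uniform on $[0,1]$. For a small $\varepsilon>0$, set $S_i=(S_0-i\varepsilon)\bmod1$ for $i=1,\dots,\Delta$. A dependency graph is given by the clique on $\{0,\dots,\Delta\}$.

Except on an event of probability $\Delta\varepsilon$, all $\Delta$ neighbors of the test unit have smaller scores. Coverage then fails exactly when at least $k-\Delta$ of the remaining $n-\Delta$ scores lie below $S_0$. Hence
$$\Pr[S_0>S_{(k)}]\ge\frac{n+1-k}{n+1-\Delta}-\Delta\varepsilon.$$
Since $n+1-k>\alpha(n+1)-1$,
$$\frac{n+1-k}{n+1-\Delta}\ge\frac{n+1-k}{n+1}\Big(1+\frac\Delta{n+1}\Big)>\alpha+\frac{\alpha\Delta-2}{n+1}.$$
Taking $\varepsilon$ small enough proves the claim. ∎

This example also satisfies Assumptions 2 and 3 with $\gamma=0$, $b=r=1$, and $m=\Delta$. The linear dependence on $m$ in Theorem 2 is therefore necessary.

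### E.2 Proof of Proposition 2

Let $\xi$ be uniform on $[-1,1]$, and let $f(s)=\min\{s,1-s\}$. Given $\xi$, draw the scores independently on $[0,1]$, with distribution function $s-\xi f(s)$ for unit $0$, $s+\xi f(s)$ for units $1,\dots,K$, and $s$ for the other units. All marginals are uniform. Take $X=(S_0,\dots,S_n)$.

**Influence.** Put $\sigma_0=\mathbf 1\{S_0>1/2\}$ and $\sigma_i=\mathbf 1\{S_i\le1/2\}$ for $1\le i\le K$. Given $\xi$, these are i.i.d. Bernoulli variables whose parameter $(1+\xi)/2$ is uniform on $[0,1]$. Given the $\sigma_i$, the scores are independent and uniform on the corresponding halves. By Laplace's rule of succession, for $0\le i\le K$,
$$\Pr[\sigma_i=1\mid\text{all other scores}]=\frac{1+\sum_{l\le K,\,l\ne i}\sigma_l}{K+2}.$$
Each site thus exerts total influence at most $\gamma=K/(K+2)$, and $1/(1-\gamma)=1+K/2$.

**Coverage.** Write $Q=S_{(k)}$, $t=K/n\le1/4$, and $a(\xi)=\mathbb E[f(Q)\mid\xi]$. Given $\xi$, the calibration scores are independent, with average distribution function $s+t\xi f(s)$. Apply Theorem 1 conditionally on $\xi$, with $\Delta=0$ and an auxiliary independent test score drawn from this average. It gives
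$$\big|\mathbb E[Q\mid\xi]+t\xi a(\xi)-k/n\big|\le2/n. \tag{18}$$
Therefore
$$\Pr[S_0\le Q]=\mathbb E[Q-\xi f(Q)]\le\frac kn+\frac2n-(1+t)\,\mathbb E[\xi a(\xi)]. \tag{19}$$

Given $\xi$, the expected number of calibration scores in $[0,1/2]$ is at most $5n/8$, whereas $k\ge3n/4$. Hoeffding's inequality gives $\Pr[Q\le1/2\mid\xi]\le e^{-n/32}\le12/n$. Since $1-Q=f(Q)+(1-2Q)_+$, it follows from (18) that
$$\big|(1-t\xi)a(\xi)-(1-k/n)\big|\le14/n.$$
By symmetry, $\mathbb E[\xi/(1-t\xi)]=\mathbb E[t\xi^2/(1-t^2\xi^2)]\ge t/3$. Also, $\mathbb E[|\xi|/(1-t\xi)]\le2/3$. Thus
$$\mathbb E[\xi a(\xi)]\ge\Big(1-\frac kn\Big)\frac t3-\frac{28}{3n}.$$
Substituting into (19) and using $k/n\le1-\alpha+2/n$, we obtain
$$\Pr[S_0\le Q]\le1-\alpha-\frac{\alpha t}3+\frac1n\Big(4+\frac16+\frac{35}3\Big)\le1-\alpha-\frac{\alpha K/3-16}n.\qquad∎$$

### E.3 Proof of Theorem 3

Let $q=1-\alpha$ and $\beta=\gamma/3$, and take $n$ large enough that $[q-n^{-1/2},q+n^{-1/2}]\subseteq[0,1]$. Let $S_1,\dots,S_n$ be i.i.d. uniform, and define
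$$U_n=\frac1{\sqrt n}\sum_{i=1}^n\big(\mathbf 1\{S_i\le q\}-q\big),\qquad R(z)=e^{-z^2/2}-\mathbb E\,e^{-U_n^2/2}.$$
Then $|R|$, $|R'|$, and $|R''|$ are all at most one. Given the calibration scores, let $S_0$ have density
$$1+\beta\,\zeta(s)\,R(U_n),\qquad\zeta(s)=\operatorname{sign}(s-q)\,\mathbf 1\{|s-q|\le n^{-1/2}\},$$
on $[0,1]$. This is a density because $\int\zeta=0$ and $\beta<1/2$. Since $\mathbb ER(U_n)=0$, the test score is marginally uniform.

**Influence.** Changing one calibration score moves $U_n$ by at most $n^{-1/2}$. Hence
$$a_{0i}\le\tfrac12\,\beta\,n^{-1/2}\int|\zeta|=\beta/n.$$

Now let $i\ge1$. Given all other scores, $S_i$ has a density that is constant on $[0,q]$ and on $(q,1]$. The log-odds of the event $\{S_i\le q\}$ equal
$$\log\frac q{1-q}+\lambda(z+n^{-1/2})-\lambda(z),\qquad\lambda(z)=\log\big(1+\beta\zeta(S_0)R(z)\big),$$
where $z$ is the value of $U_n$ when $S_i>q$. We have $|\lambda'|\le2\beta$ and $|\lambda''|\le2\beta+4\beta^2\le4\beta$. Changing $S_0$ therefore moves the log-odds by at most $4\beta/\sqrt n$, and changing another calibration score moves them by at most $4\beta/n$. The logistic function is $\frac14$-Lipschitz, so
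$$a_{i0}\le\beta/\sqrt n,\qquad a_{il}\le\beta/n\quad(l\ge1).$$
Every row sum is at most $2\beta\le\gamma$. Separating column $0$ from the other columns bounds the operator norm by $\beta+\beta\sqrt{(n+1)/n}\le\gamma$.

**Coverage.** Integrating the conditional density of $S_0$ gives
$$\Pr[S_0\le S_{(k)}]=\frac k{n+1}-\frac\beta{\sqrt n}\,\mathbb E\Big[\big(1-\sqrt n\,|S_{(k)}-q|\big)_+R(U_n)\Big]. \tag{20}$$
For i.i.d. uniform variables and $k=nq+O(1)$, the representation of Bahadur (1966) gives $\sqrt n(S_{(k)}-q)+U_n\to0$ in probability. Moreover, $U_n$ converges in law to $U\sim\mathcal N(0,\alpha(1-\alpha))$. The expectation in (20) therefore converges to
$$c_\alpha=\operatorname{Cov}\big((1-|U|)_+,\,e^{-U^2/2}\big).$$
Both arguments are nonincreasing functions of $|U|$, and both are strictly decreasing on $[0,1]$. Hence $c_\alpha>0$. Since $k/(n+1)\le1-\alpha+1/n$, the claim follows with $c=\beta c_\alpha/2$. ∎
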